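# Density estimation for high-dimensional sums of shift-invariant random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation for sums of $k$ independent random vectors in $\mathbb R^d$. A single log-concave vector needs exponentially many samples to learn. A sum of $k\gg d$ of them is nearly Gaussian and needs about $d^2$. We determine what happens in between. For each fixed $r\ge 3$, suppose that $k$ lies between $(d/\epsilon^2)^{1/(r-1)}$ and $(d/\epsilon^2)^{1/(r-2)}$, with a polylogarithmic margin. Then $\tilde\Theta(d^r/\epsilon^2)$ samples are necessary and sufficient to learn the sum to total variation distance $\epsilon$, and a polynomial-time algorithm attains this bound. In particular, sums of $d^{0.01}$ log-concave vectors can be learned to constant error in polynomial time, and sums of $\mathrm{polylog}(d)$ vectors in quasi-polynomial time. The summands may all have different, unknown laws. The algorithm tolerates noise, and it applies more generally to summands that satisfy a Poincaré inequality and a very weak shift-invariance bound. It rests on a structural theorem: each directional derivative of the log-density of the sum is within $(\mathrm{polylog}(d)/k)^{m/2}$ of a polynomial of degree $m$.

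## 1 Introduction

An algorithm for density estimation receives independent draws from an unknown distribution on $\mathbb R^d$ and must return a distribution close to it in total variation distance. For parametric classes this can be cheap: a Gaussian is learned to error $\epsilon$ from $\tilde\Theta(d^2/\epsilon^2)$ samples [ABH+20]. For classes defined by smoothness or shape, the cost is usually exponential in $d$.

De, Long and Servedio [DLS18a] introduced a smoothness assumption that allows jump discontinuities. A density $f$ belongs to their class $\mathcal C_{\rm SI}(c,d)$ of *shift-invariant* densities if
$$\int|f(x+v)-f(x)|\,dx\le c\|v\|\qquad\text{for all }v\in\mathbb R^d .$$
They learn light-tailed members of this class, and hence log-concave densities, efficiently when $d$ is constant. For log-concave densities, exponential dependence on $d$ is unavoidable [KDR19].

Shift-invariance entered learning theory through sums of independent integer random variables [DDO+13, DLS18b]. In that setting, adding independent terms creates shift-invariance, and this makes sums learnable even when they are far from Gaussian. This paper asks whether the same mechanism can remove the exponential dependence on the dimension.

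The central limit theorem settles the question only when there are more summands than dimensions. If $k\ll d$, a sum of $k$ vectors with independent exponential coordinates is far from every Gaussian. We show that efficient learning begins much earlier.

**The classes we study.** Let $C_P(Y)$ be the Poincaré constant of $Y$. This is the least $C$ such that $\mathrm{Var}\,g(Y)\le C\,\mathbf E\|\nabla g(Y)\|^2$ for all locally Lipschitz $g$. Call $Y$ *$\Lambda$-regular* if
$$\mathrm{Cov}(Y)\succeq I/\Lambda,\qquad C_P(Y)\le\Lambda,\qquad Y\text{ has a density in }\mathcal C_{\rm SI}(e^{\Lambda},d).$$
The shift-invariance constant is allowed to be exponentially large in $\Lambda$. Let $\mathcal C_{\rm sum}(k,\Lambda,d)$ consist of the densities of invertible affine images of sums of $k$ independent $\Lambda$-regular vectors.

Our main example is the class $\mathcal C_{\rm LC}(k,d)$. It consists of the densities of finite sums $S=\sum_iX_i$ of independent log-concave vectors such that $\mathrm{Cov}(S)$ is nonsingular and
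$$\mathrm{Cov}(X_i)\preceq \mathrm{Cov}(S)/k\qquad\text{for all }i .$$
Thus no summand supplies more than a $1/k$ fraction of the variance in any direction. Summands may be supported on subspaces. The class contains, for example, the average of $k$ uniform points from any convex body. It shrinks as $k$ grows, and for $k=1$ it contains all log-concave densities.

**The learning model.** The learner sees draws of the sum only. It *learns* a class to error $\epsilon$ if, for each $f$ in the class, with probability at least $9/10$ it outputs a density $h$ with $d_{\rm TV}(f,h)\le\epsilon$. Running time counts arithmetic operations. We assume $\epsilon\le1/10$. The letter $C$ and the notation $O(\cdot)$ always denote absolute constants.

### 1.1 Results

**Theorem 1.** *Let $\Lambda\ge\log(d/\epsilon)$, let $2\le r\le\Lambda$ be an integer, and let $k\ge\Lambda^C(d/\epsilon^2)^{1/(r-1)}$. Then $\mathcal C_{\rm sum}(k,\Lambda,d)$ can be learned to error $\epsilon$ from $(\Lambda^Cd)^r/\epsilon^2$ samples, in time polynomial in this number.*

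The hypothesis is an explicit product of $d$ univariate conditional densities, so it can be evaluated and sampled by one-dimensional integration. Theorem 15 gives noise-tolerant versions.

**Application: sums of log-concave vectors.** Write $\ell=\log(d/\epsilon)$, and let $2\le r\le\ell$ be an integer.

**Theorem 2.** *If $k\ge \ell^{C}(d/\epsilon^2)^{1/(r-1)}$, then $\mathcal C_{\rm LC}(k,d)$ can be learned to error $\epsilon$ from $(\ell^Cd)^r/\epsilon^2$ samples, in time polynomial in this number.*

**A matching lower bound.**

**Theorem 3.** *If $r=2$, or if $1\le k\le \ell^{-C}(d/\epsilon^2)^{1/(r-2)}$, then every algorithm that learns $\mathcal C_{\rm LC}(k,d)$ to error $\epsilon$ uses at least $(\ell^{-C}d)^r/\epsilon^2$ samples.*

For constant $\epsilon$ these theorems give the following picture.

| Number of summands | Sample complexity |
|---|---|
| $k=d^a$, $a>1$ (the central limit regime) | $\tilde\Theta(d^2)$ |
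| $k=d^a$, $1/2<a<1$ | $\tilde\Theta(d^3)$ |
| $k=d^a$, $1/3<a<1/2$ | $\tilde\Theta(d^4)$ |
| $k=d^a$, $1/a$ not an integer | $\tilde\Theta(d^{\,2+\lfloor1/a\rfloor})$ |
| $\log^Cd\le k\le d$ | $d^{\Theta(\log d/\log k)}$ |

The upper bounds do not cover $k$ below $\mathrm{polylog}(d/\epsilon)$.

### 1.2 Our approach

Let $S$ be a normalized sum with density $f$. Its *score* is $v=-\nabla f/f$. The main step is Theorem 11, which says that each coordinate of $v$ is within $(\Lambda^{10}/\sqrt k)^m$ of a polynomial of degree $m$ in $L^2(f)$. By duality, we must show that $\mathbf E\nabla g(S)$ is very small whenever $g$ is orthogonal to all such polynomials.

Section 3 turns the weak shift-invariance of the summands into bounds on all the tensors $\mathbf E\nabla^lg(S)$. These tensors are the coefficients of $g$ in the Appell polynomials of $S$. Section 4 shows that the Appell polynomials are nearly orthogonal, with correlation roughly $k^{-|j-l|/2}$ between degrees $j$ and $l$. This holds in operator norm even when $S$ is far from Gaussian. Orthogonality of $g$ to low degrees then forces its coefficients to shrink geometrically as the degree falls from $m+1$ to $1$.

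Sections 5 and 6 fit polynomial scores to the successive marginals of $S$ and assemble them into a density. Section 7 treats log-concave summands.

**The lower bound.** In Section 8 we hide a random tensor of order $r$ in a log-concave vector. Summation damps the tensor by $k^{-(r-2)/2}$, but different tensors still give well-separated laws. Fano's inequality also requires these laws to be close in relative entropy to one common density. We obtain that density from the structural theorem, applied one degree lower.

### 1.3 Related work

The closest work is [DLS18a], together with the one-dimensional results on sums cited above. For $k\ll d$ we know of no published bound for $\mathcal C_{\rm LC}(k,d)$ beyond the exponential bounds for all log-concave densities [DKS17, KDR19]. Baliga [Bal26] shows that densities $e^{-V}$ with $I/2\preceq\nabla^2V\preceq2I$ have sample complexity $d^{\Theta(\sqrt d)}$, so smoothness and strong log-concavity alone do not account for our bounds. His lower bound also uses random homogeneous polynomials.

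Central limit theorems under a Poincaré inequality or log-concavity appear in [JB04, ABBN04, CFP19, DWX26, Mai26]. Gaussian approximation in total variation needs $k\gtrsim d$. Lemma 7 is a variant of the projection method of Johnson and Barron [JB04]. Classical Edgeworth expansions [BR76] approximate the density by a Gaussian times a polynomial. Theorem 11 approximates the derivative of its logarithm, and remains useful for $k\ll d$.

We borrow several tools. Iterated Poincaré inequalities, and polynomials whose derivatives have mean zero, are used in [KSS18, GS18, LL22]. Score matching is due to Hyvärinen [Hyv05], its coordinate-by-coordinate form to [MYS+20], and its analysis by log-Sobolev inequalities to [KHR23]. Polynomial scores were used to learn Gaussian mixtures in [CKS25, GKL25]. Gradient descent with robust mean estimates follows [PSBR20], and the use of a relative-entropy cover in Fano's inequality follows [YB99].

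## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|G\|_q=(\mathbf E\|G\|^q)^{1/q}$. The space of symmetric tensors of order $j$ is $\mathrm{Sym}^j$, and $\mathcal P_m$ is the space of polynomials of degree at most $m$. A *test function* is a smooth function whose derivatives of all orders have polynomial growth. Our classes grow with $\Lambda$, so we may assume that $\Lambda$ exceeds any fixed absolute constant.

### 2.1 Poincaré inequalities

We use the following standard facts [BGL14]. If $C_P(X)$ is finite, then $X$ has all moments and $\mathrm{Cov}(X)\preceq C_P(X)I$. Also $C_P(BX)\le\|B\|_{\rm op}^2C_P(X)$, and $C_P$ is subadditive over independent sums.

**Lemma 4.** *Let $C_P(X)\le\alpha^2$, and let $q\ge2$ be a power of two. If a test function $G$ satisfies $\mathbf E\nabla^lG(X)=0$ for $0\le l<L$, then*
$$\|G(X)\|_q\le(q\alpha)^L\|\nabla^LG(X)\|_q .$$
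*For $q=2$, the factor $(q\alpha)^L$ may be replaced by $\alpha^L$.*

*Proof.* It suffices to treat $L=1$ for tensor-valued $G$. For $q=2$, sum the Poincaré inequality over coordinates. For larger $q$ put $D=q\alpha\|\nabla G\|_q$. Apply the Poincaré inequality to $\|G\|^{q/2}$, then Hölder's inequality and induction on $q$. This gives
$$\|G\|_q^q\le(D/2)^q+(D/2)^2\|G\|_q^{q-2},$$
which is impossible if $\|G\|_q>D$. ∎

### 2.2 Scores and standard sums

Suppose that $\|\mathbf E\nabla g(W)\|^2\le J\,\mathbf Eg(W)^2$ for all test functions $g$. By the Riesz representation theorem, $W$ has a score $v$ satisfying
$$\mathbf E\nabla g(W)=\mathbf E[g(W)v(W)],\qquad \mathbf Ev(W)=0,\qquad \mathrm{Cov}\,v(W)\preceq JI. \tag{1}$$
The density $f$ of $W$ then has the integrable weak gradient $-vf$.

**Definition 5.** A *standard sum* is a vector $S=X_1+\dots+X_k$ such that $k\ge\Lambda^{40}$, the vectors $Y_i=\sqrt kX_i$ are independent and $\Lambda$-regular, and
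$$\|\mathbf ES\|\le\Lambda^{-3},\qquad\|\mathrm{Cov}(S)-I\|_{\rm op}\le\Lambda^{-3}.$$

A standard sum has $C_P(S)\le\Lambda$. Its first $j$ coordinates form a standard sum in $\mathbb R^j$ with the same parameters.

### 2.3 Appell polynomials

The Appell polynomials $P_j:\mathbb R^d\to\mathrm{Sym}^j$ of a vector $X$ are defined by the formal series
$$\frac{e^{\langle\xi,x\rangle}}{\mathbf Ee^{\langle\xi,X\rangle}}=\sum_{j\ge0}\langle P_j(x),\xi^{\otimes j}\rangle .$$
They satisfy $\mathbf EP_j(X)=0$ for $j\ge1$. They also satisfy $\partial_\theta\langle P_j,\Theta\rangle=\langle P_{j-1},\Theta\theta\rangle$, where $\Theta\in\mathrm{Sym}^j$ and juxtaposition denotes contraction. Hence
$$\mathbf E\nabla^l\langle P_j,\Theta\rangle(X)=\Theta\cdot\mathbf 1[l=j]. \tag{2}$$
By Lemma 4,
$$\|\langle P_j(X),\Theta\rangle\|_2\le C_P(X)^{j/2}\|\Theta\|. \tag{3}$$

## 3 Sums are shift-invariant to every order

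We begin with a crude bound.

**Lemma 6.** *Let $W$ be a sum of three independent $\Lambda$-regular vectors. Then $\|\mathbf E\nabla g(W)\|^2\le Ce^{2\Lambda}\,\mathbf Eg(W)^2$ for all test functions $g$.*

*Proof.* We use the following result of Bobkov, Chistyakov and Götze [BCG14]. If three independent real variables have densities of total variation $b_1,b_2,b_3$, then their sum has Fisher information at most $C(b_1b_2+b_1b_3+b_2b_3)$.

Fix a unit vector $\theta$ and condition on the projections of the three summands onto $\theta^\perp$. Let $b_i$ be the total variation of the conditional density of the $i$th summand along $\theta$. The $b_i$ are independent, and $\mathbf Eb_i\le e^\Lambda$ by shift-invariance and Fatou's lemma. So the expected conditional Fisher information is $O(e^{2\Lambda})$. Integrating by parts along $\theta$ and applying Cauchy–Schwarz bounds $|\mathbf E\partial_\theta g(W)|^2$ as claimed. ∎

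Further summands remove the exponential factor.

**Lemma 7.** *A sum $W$ of $n_0=\lceil\Lambda^4\rceil$ independent $\Lambda$-regular vectors has a score with covariance at most $2I$.*

*Proof.* Let $Y$ be $\Lambda$-regular, let $G$ be a test function, and put $u=\mathbf E\nabla G(Y)$. Write $\langle u,y\rangle=G(y)-(G(y)-\langle u,y\rangle)$, and apply the Poincaré inequality to the second term. This gives
$$\|u\|^2/\Lambda\le\mathrm{Var}\langle u,Y\rangle\le2\,\mathrm{Var}\,G(Y)+2\Lambda\,\mathbf E\|\nabla G(Y)-u\|^2. \tag{4}$$

Now fix a test function $g$ and reveal the summands $Y_1,Y_2,\dots$ in order. Put
$$a_i=\mathbf E\big\|\mathbf E[\nabla g(W)\mid Y_1,\dots,Y_i]\big\|^2 .$$
Let $w_i$ be the variance of the $i$th martingale increment of $g(W)$. Apply (4) to $Y_i$, conditionally on the earlier summands and with the later ones averaged out. We obtain $a_{i-1}\le2\Lambda w_i+2\Lambda^2(a_i-a_{i-1})$. Therefore
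$$a_{i-1}\le w_i+e^{-1/(3\Lambda^2)}a_i .$$
We have $\sum_i w_i\le\mathbf Eg(W)^2$. Lemma 6, applied to the last three summands, gives $a_{n_0-3}\le Ce^{2\Lambda}\mathbf Eg(W)^2$. Iterating the recurrence yields $a_0\le2\,\mathbf Eg(W)^2$, and (1) applies. ∎

**Lemma 8.** *Let $W$ be the sum of at least $k/2$ of the summands of a standard sum, and let $1\le l\le3\Lambda$. Then every test function $g$ satisfies*
$$\|\mathbf E\nabla^lg(W)\|\le\Lambda^{3l}\|g(W)\|_2 .$$

*Proof.* Among the summands of $W$ choose $l$ disjoint groups, each made of $b=\lfloor k/(2ln_0)\rfloor$ blocks of $n_0$ summands. By Lemma 7 and scaling, each block sum has a score with covariance at most $2kI$. Let $V_j$ be the average of the block scores in group $j$. The $V_j$ are independent and centered, with
$$\mathrm{Cov}(V_j)\preceq(2k/b)I\preceq\Lambda^6I .$$
Using (1) once in each group gives
$$\mathbf E\nabla^lg(W)=\mathbf E[g(W)\,V_1\otimes\dots\otimes V_l].$$
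By independence, $\mathbf E\langle\Theta,V_1\otimes\dots\otimes V_l\rangle^2\le\Lambda^{6l}\|\Theta\|^2$ for every tensor $\Theta$. Cauchy–Schwarz finishes the proof. ∎

## 4 The score of a standard sum is nearly a polynomial

In this section $S$ is a standard sum with density $f$ and Appell polynomials $P_j$. By Lemma 8 it has a score $v$. Define
$$U_j:\mathrm{Sym}^j\to L^2(f),\qquad U_j\Theta=\sqrt{j!}\,\langle P_j,\Theta\rangle .$$
For a standard Gaussian these maps are isometries with orthogonal ranges. We measure the deviation from that case by
$$E_{jl}=U_j^*U_l-\mathbf 1[j=l]\,I .$$

### 4.1 Near-orthogonality

**Lemma 9.** *For $\Lambda^4/\sqrt k\le\beta\le1$ and $0\le j\le3\Lambda$,*
$$\sum_{0\le l\le3\Lambda}\|E_{jl}\|_{\rm op}\,\beta^{j-l}\le1/9 .$$

*Proof.* A formal power series in $(\xi,\eta)$ can be written uniquely as
$$F=\sum_{a,b}\langle F_{ab}\eta^{\otimes b},\xi^{\otimes a}\rangle,\qquad F_{ab}:\mathrm{Sym}^b\to\mathrm{Sym}^a .$$
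Write $F\ll\phi(x,y)$ if each $\|F_{ab}\|_{\rm op}$ is at most the coefficient of $x^ay^b$ in $\phi$. This relation respects sums. It also respects products, because the coefficients of a product are sums of compressions of tensor products to symmetric subspaces.

Consider
$$K(\xi,\eta)=\frac{\mathbf Ee^{\langle\xi+\eta,S\rangle}}{\mathbf Ee^{\langle\xi,S\rangle}\,\mathbf Ee^{\langle\eta,S\rangle}} .$$
Its coefficients satisfy $U_j^*U_l=\sqrt{j!\,l!}\,K_{jl}$. By independence $K=\prod_iK^{(i)}$, where $K^{(i)}$ is the same series for $X_i$.

Put $\alpha^2=\Lambda/k$. The nonconstant Appell polynomials of $X_i$ have mean zero, so (3) gives
$$K^{(i)}-1\ll\phi:=\sum_{a,b\ge1}(\alpha x)^a(\alpha y)^b .$$
The $(1,1)$ coefficient of $K^{(i)}$ is $\mathrm{Cov}(X_i)$. Taking logarithms and summing over $i$,
$$\log K-\langle\xi,\eta\rangle\ll\rho:=\Lambda^{-3}xy+k\big(-\log(1-\phi)-\alpha^2xy\big).$$
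Hence $K-e^{\langle\xi,\eta\rangle}\ll e^{xy}(e^\rho-1)$.

Write $e^\rho-1=\sum c_{ab}x^ay^b$ and $L=3\Lambda$. The $(j,l)$ coefficient of $e^{\langle\xi,\eta\rangle}$ is $\mathbf 1[j=l]I/j!$. So for $j,l\le L$,
$$\|E_{jl}\|_{\rm op}\le\sum_{t\le\min(j,l)}\frac{\sqrt{j!\,l!}}{t!}\,c_{j-t,l-t}\le\sum_{t\le\min(j,l)}c_{j-t,l-t}\,L^{(j-t)/2}L^{(l-t)/2}.$$
The sum in the lemma is therefore at most $e^{\rho(x,y)}-1$, evaluated at $x=\beta\sqrt L$ and $y=\sqrt L/\beta$.

At this point $x\le y$ and $\alpha y\le1/4$. Thus $\phi\le\alpha^2xy(1+4\alpha y)\le 1/8$ and $-\log(1-\phi)\le\phi+\phi^2$. It follows that
$$\rho\le\Lambda^{-3}xy+5k\alpha^3xy^2\le3\Lambda^{-2}+\frac{26\Lambda^3}{\beta\sqrt k}\le\frac1{10}.$$
Finally, $e^{1/10}-1\le1/9$. ∎

**Corollary 10.** *Let $p=\sum_{j\le l}U_j\Theta_j\in\mathcal P_l$, where $1\le l\le3\Lambda$. Then:*

1. *$\frac89\sum_j\|\Theta_j\|^2\le\|p\|_2^2\le\frac{10}9\sum_j\|\Theta_j\|^2$.*
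2. *$\|\partial_\theta p\|_2\le\sqrt{2l}\,\|p\|_2$ for every unit vector $\theta$.*
3. *$\|p\|_q\le\Lambda^{3l}\|p\|_2$ for every power of two $q\le8\Lambda$, and $\|p\|_2\le\Lambda^{6l}\|p\|_1$.*

*Proof.* Part 1 follows from Lemma 9 with $\beta=1$ and the Schur test. Part 2 follows from part 1 and the identity $\partial_\theta U_j\Theta=\sqrt j\,U_{j-1}(\Theta\theta)$.

For part 3, Lemma 4 and (2) give $\|U_j\Theta\|_q\le\sqrt{j!}\,(q\sqrt\Lambda)^j\|\Theta\|$. Sum over $j$ and use part 1. The last inequality then follows from $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$. ∎

### 4.2 The approximation theorem

Let $\Pi_m$ be the orthogonal projection of $L^2(f)$ onto $\mathcal P_m$. From now on, $q$ is the power of two in $[4\Lambda,8\Lambda)$.

**Theorem 11.** *Let $\theta$ be a unit vector, let $v_\theta=\langle\theta,v\rangle$, and let $1\le m\le\Lambda$. Then*
$$\|v_\theta-\Pi_mv_\theta\|_2\le\Big(\frac{\Lambda^{10}}{\sqrt k}\Big)^m\qquad\text{and}\qquad\|\Pi_mv_\theta-\langle\theta,\cdot\rangle\|_q\le\frac12 .$$

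*Proof.* Test functions orthogonal to $\mathcal P_m$ are dense in $\mathcal P_m^\perp$, as one sees by applying $I-\Pi_m$ to smooth compactly supported functions. Let $g$ be such a test function with $\|g\|_2=1$. By (1), for the first claim it suffices to bound $\|\mathbf E\nabla g(S)\|$.

Put $\beta=\Lambda^4/\sqrt k$ and $L=2m+1$. Define
$$\Theta_l=\frac{\mathbf E\nabla^lg(S)}{\sqrt{l!}},\qquad\tilde g=g-\sum_{l<L}U_l\Theta_l .$$
Then $\Theta_0=0$, and $\|\Theta_l\|\le\Lambda^{3l}$ by Lemma 8. By (2), $\mathbf E\nabla^l\tilde g(S)=0$ for $l<L$. Also $\nabla^L\tilde g=\nabla^Lg$.

*Step 1: the remainder is almost orthogonal to $\mathcal P_m$.* For $A\subseteq[k]$ of size $m$, put
$$S_A=\sum_{i\in A}X_i,\qquad G_A(x)=\mathbf E\,\tilde g(x+S-S_A).$$
The derivatives of $G_A$ of order below $L$ have mean zero at $S_A$, and $C_P(S_A)\le m\Lambda/k$. Apply Lemma 4, and then apply Lemma 8 conditionally on $S_A$. This gives
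$$\|G_A(S_A)\|_2\le(m\Lambda/k)^{L/2}\Lambda^{3L}\le\beta^L .$$

If $p\in\mathcal P_m$, then $p(S)$ is a sum of functions that each depend on at most $m$ summands. So in the orthogonal Efron–Stein decomposition with respect to $X_1,\dots,X_k$, it has no components above level $m$. Each component of $\tilde g(S)$ at level at most $m$ is also a component of some $G_A(S_A)$. Consequently
$$\tau:=\|\Pi_m\tilde g\|_2\le\Big(\sum_{|A|=m}\|G_A(S_A)\|_2^2\Big)^{1/2}\le k^{m/2}\beta^{2m+1}=\beta\Big(\frac{\Lambda^8}{\sqrt k}\Big)^m .$$

*Step 2: the coefficients decay towards low degree.* For $1\le j\le m$ we have $U_j^*g=0$. This says that
$$\Theta_j=-\sum_{l<L}E_{jl}\Theta_l-U_j^*\tilde g . \tag{5}$$
The last term has norm at most $2\tau$. Put
$$b=\max_{1\le l\le m}\beta^l\|\Theta_l\|,\qquad b'=\max_{m<l<L}\beta^l\|\Theta_l\|\le(\beta\Lambda^3)^{m+1}.$$
Multiplying (5) by $\beta^j$ and using Lemma 9 gives $b\le(b+b')/9+2\beta\tau$. Hence
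$$\|\mathbf E\nabla g(S)\|=\|\Theta_1\|\le\frac b\beta\le\frac{\Lambda^3(\beta\Lambda^3)^m}8+3\tau\le\Big(\frac{\Lambda^{10}}{\sqrt k}\Big)^m .$$

*Step 3: the second claim.* By (1), $\Pi_1v_\theta(x)=\langle\theta,\mathrm{Cov}(S)^{-1}(x-\mathbf ES)\rangle$. By Lemma 4, this is within $O(q\sqrt\Lambda\,\Lambda^{-3})$ of $\langle\theta,x\rangle$ in $L^q$. For $2\le l\le m$, the first claim and Corollary 10 give
$$\|\Pi_lv_\theta-\Pi_{l-1}v_\theta\|_q\le\Lambda^{3l}(\Lambda^{10}/\sqrt k)^{l-1}\le\Lambda^{10-7l}.$$
These bounds sum to less than $1/2$. ∎

## 5 A restricted problem: learning standard sums

Let $S$ be a standard sum with density $f$. Assume $\Lambda\ge\log(d/\epsilon)$ and $1\le m\le\Lambda$.

Let $s_j(x_1,\dots,x_j)$ be the last coordinate of the score of $(S_1,\dots,S_j)$. Let $\pi_j$ be its projection onto polynomials of degree at most $m$ in $x_1,\dots,x_j$. Theorem 11, applied to this marginal, gives
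$$\|s_j-\pi_j\|_2^2\le(\Lambda^{20}/k)^m,\qquad\|\pi_j-x_j\|_q\le1/2. \tag{6}$$

Let $\mathcal V$ be the space of tuples $p=(p_1,\dots,p_d)$ in which $p_j$ is a polynomial of degree at most $m$ in $x_1,\dots,x_j$. Give it the norm $\|p\|_2^2=\sum_j\|p_j\|_2^2$. Its dimension $M$ is at most $d\binom{d+m}m$.

### 5.1 From polynomials to densities

Let $\mathrm{clip}(t)$ be the point of $[-1,1]$ nearest to $t$. For $p\in\mathcal V$, put $u_j=\mathrm{clip}(p_j-x_j)$. Define the density $h_p(x)=\prod_jh_j(x_j\mid x_{<j})$ by
$$h_j(t\mid x_{<j})\propto\exp\Big(-\frac{t^2}2-\int_0^tu_j(x_{<j},y)\,dy\Big).$$

**Lemma 12.** *For every $p\in\mathcal V$,*
$$D_{KL}(f\,\|\,h_p)\le C\big(d(\Lambda^{20}/k)^m+\|p-\pi\|_2^2\big)+\epsilon^2 .$$

*Proof.* Each $h_j(\cdot\mid x_{<j})$ has potential $t^2/2+U(t)$ with $U$ 1-Lipschitz. The average of $U$ over $[t-2,t+2]$ is within $1$ of $U(t)$ and has second derivative in $[-1/2,1/2]$. By the Bakry–Émery criterion and the Holley–Stroock perturbation lemma [BGL14], $h_j(\cdot\mid x_{<j})$ satisfies a log-Sobolev inequality with an absolute constant.

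For almost every $x_{<j}$, the true conditional density is absolutely continuous with logarithmic derivative $-s_j$. The chain rule for relative entropy therefore gives
$$D_{KL}(f\,\|\,h_p)\le C\sum_j\|s_j-x_j-u_j\|_2^2 .$$
With $w_j=\pi_j-x_j$, we have
$$|s_j-x_j-u_j|\le|s_j-\pi_j|+|w_j-\mathrm{clip}(w_j)|+|\pi_j-p_j| .$$
By (6), the middle term has second moment at most $\mathbf E|w_j|^q\le2^{-4\Lambda}$. Since $Cd\,2^{-4\Lambda}\le\epsilon^2$, the lemma follows. ∎

**Corollary 13.** *There is a set $\mathcal H_m$ of densities, with $\log|\mathcal H_m|\le C\Lambda^2d\binom{d+m}m$, such that the density $f$ of every standard sum satisfies*
$$\min_{h\in\mathcal H_m}D_{KL}(f\,\|\,h)\le Cd(\Lambda^{20}/k)^m+2\epsilon^2 .$$

*Proof.* Taylor expansion around $S$, with multi-indices $a$ and $b$, gives
$$\partial^a\pi_j(0)=\sum_b\mathbf E[\partial^{a+b}\pi_j(S)(-S)^b]/b!\,.$$
By (6), $\|\pi_j\|_2\le2$. By Corollary 10 and Hölder's inequality, every derivative of $\pi_j$ and every monomial of degree at most $m$ has $L^2$ norm at most $\Lambda^{O(m)}$. So the monomial coefficients of $\pi_j$ have absolute value at most $e^{O(\Lambda^2)}$.

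Rounding these coefficients to multiples of $e^{-C\Lambda^2}$ moves $\pi$ by at most $\epsilon/\Lambda$. Let $\mathcal H_m$ consist of the densities $h_p$ for $p$ in the resulting finite grid. ∎

### 5.2 The algorithm

The algorithm uses the data only through a *mean oracle of accuracy $\kappa$*. This oracle takes a polynomial map $F$ and a number $\sigma$ with $\mathrm{Cov}\,F(S)\preceq\sigma^2I$. It returns $\mathbf EF(S)$ to within Euclidean distance $\kappa\sigma$.

**Lemma 14.** *Suppose that $k\ge\Lambda^{40}(d/\epsilon^2)^{1/m}$. There is an algorithm* learn-standard *that outputs $h$ with $d_{\rm TV}(f,h)\le\epsilon$. It makes $O(\Lambda)$ calls to a mean oracle of accuracy $\kappa=\epsilon/\Lambda^{Cm}$, each with output dimension at most $M$. Its other computations, and each evaluation of a queried map, take time $\mathrm{poly}((\Lambda d)^m)$.*

*Proof.* The algorithm first finds a well-conditioned basis of $\mathcal V$. It then runs gradient descent in that basis.

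*Finding a basis.* We construct polynomials $\hat P_0,\dots,\hat P_m$ of the form
$$e^{\langle\xi,x\rangle}A(\xi)=\sum_j\langle\hat P_j(x),\xi^{\otimes j}\rangle,\qquad A(0)=1,$$
choosing the coefficients of $A$ one degree at a time. The degree-$j$ coefficient of $A$ is the constant term of $\hat P_j$.

Put $e_j=\mathbf E\hat P_j(S)$. Comparing generating functions gives
$$\langle\hat P_j,\Theta\rangle=\sum_{a=0}^j\langle P_{j-a},\Theta e_a\rangle . \tag{7}$$
Suppose that $\|e_a\|\le1$ for $a<j$. Then (3) and (7) give $\mathrm{Cov}\,\hat P_j(S)\preceq\Lambda^{4m}I$, whatever the constant term of $\hat P_j$ is. One oracle call therefore lets us choose that term so that $\|e_j\|\le\kappa\Lambda^{2m}\le1$.

Set $\hat U_j\Theta=\sqrt{j!}\,\langle\hat P_j,\Theta\rangle$. By (7), $\|\hat U_j-U_j\|_{\rm op}\le\kappa\Lambda^{O(m)}$. The images of tensors supported on the first $i$ coordinates span exactly the polynomials of degree at most $m$ in $x_1,\dots,x_i$. By Corollary 10, we thus have an explicit linear bijection $a\mapsto p^a$ from $\mathbb R^M$ to $\mathcal V$ whose Gram matrix $G$ satisfies $\|G-I\|_{\rm op}\le1/4$. Write $\pi=p^{a^*}$. Then $\|a^*\|\le3\sqrt d$.

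*The gradient and its variance.* Define $F_a:\mathbb R^d\to\mathbb R^M$ by
$$\langle F_a,b\rangle=\sum_j\big(\partial_jp_j^b-p_j^ap_j^b\big).$$
By (1), $\mathbf EF_a(S)=G(a^*-a)$. We claim that for unit vectors $b$,
$$\|\langle F_a,b\rangle\|_2\le\Lambda^{O(m)}(1+\|a-a^*\|). \tag{8}$$

Put $T_j=\partial_jp^b_j-\pi_jp_j^b$. Corollary 10 gives $\|T_j\|_2\le\Lambda^{O(m)}\|p_j^b\|_2$. The variables $T_j-\mathbf E[T_j\mid S_{<j}]$ are martingale differences, so their sum has $L^2$ norm at most $\Lambda^{O(m)}$.

Integration by parts in $x_j$ gives
$$\mathbf E[T_j\mid S_{<j}]=\mathbf E[(s_j-\pi_j)p^b_j\mid S_{<j}].$$
By (6) and the assumption on $k$, we have $\sum_j\|s_j-\pi_j\|_2^2\le1$. So the sum of these conditional means has $L^1$ norm at most $2$.

The remaining part of $\langle F_a,b\rangle$ is $\sum_j(\pi_j-p^a_j)p^b_j$, which has $L^1$ norm at most $2\|a-a^*\|$. This proves (8) with the $L^1$ norm on the left. Since $\langle F_a,b\rangle\in\mathcal P_{2m}$, part 3 of Corollary 10 gives (8) itself.

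*The iteration.* Put $R_t=3\sqrt d\,2^{-t}+\epsilon/\Lambda$ and $a_0=0$. Obtain $a_{t+1}$ by adding to $a_t$ the oracle's estimate of $\mathbf EF_{a_t}(S)$, using $\sigma=\Lambda^{O(m)}(1+R_t)$. If $\|a_t-a^*\|\le R_t$, the call is valid by (8), and
$$\|a_{t+1}-a^*\|\le\frac{R_t}4+\kappa\Lambda^{O(m)}(1+R_t)\le\frac{R_t}2+\frac\epsilon{2\Lambda}=R_{t+1}.$$
After $O(\Lambda)$ rounds, $p=p^{a_t}$ is within $3\epsilon/\Lambda$ of $\pi$. Lemma 12 gives $D_{KL}(f\,\|\,h_p)\le2\epsilon^2$. Output $h_p$ and apply Pinsker's inequality. ∎

## 6 Density estimation for $\mathcal C_{\rm sum}(k,\Lambda,d)$

### 6.1 Proof of Theorem 1

Put $\Lambda'=2\Lambda^2$. The target is an affine image of $S_0=k^{-1/2}\sum_iY_i$, where $I/\Lambda\preceq\mathrm{Cov}(S_0)\preceq\Lambda I$. Its isotropic version has Poincaré constant at most $\Lambda^2$, so each product of two of its coordinates has variance at most $4\Lambda^2$.

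Center and whiten using the empirical mean and covariance of $N_0=d^2\Lambda^{O(1)}$ draws. By Chebyshev's inequality and affine equivariance, with probability $99/100$ the transformed vector has mean within $(\Lambda')^{-3}$ of $0$ and covariance within $(\Lambda')^{-3}$ of $I$.

The transformed vector has the form $BS_0+b$, where $\|B\|_{\rm op}^2$ and $\|B^{-1}\|_{\rm op}^2$ are at most $2\Lambda$. Its rescaled summands are therefore $\Lambda'$-regular, and it is a standard sum with parameter $\Lambda'$.

Run *learn-standard* with $m=r-1$. Answer each oracle call with the empirical mean of $N$ fresh draws. By Chebyshev's inequality, a call fails with probability at most $M/(N\kappa^2)$. Since $M\le(2d)^r$, we may take $N=(\Lambda^{O(1)}d)^r/\epsilon^2$ so that all calls succeed with probability $99/100$. Finally, undo the affine map, which preserves total variation distance. ∎

### 6.2 Tolerating noise

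As in [DLS18a], we use Huber's model. Draws come from $(1-\eta)f+\eta f_{\rm noise}$, where $f_{\rm noise}$ is arbitrary.

**Theorem 15.** *Assume the hypotheses of Theorem 1.*

1. *If $\eta\le\epsilon^2/\Lambda^{Cr}$, then $f$ can be learned to error $\epsilon$ from $(\Lambda^Cd)^r/\epsilon^2+(\Lambda d)^C$ samples, in time polynomial in this number.*
2. *If $\eta\le\epsilon$, then $f$ can be learned to error $O(\epsilon)$ from $(\Lambda^Cd)^r/\epsilon^2$ samples, with no claim of efficiency.*

*Proof.* For part 1 we use two known polynomial-time algorithms.

The first is from [KSS18]. It takes $(d\psi/\eta')^{O(1)}$ samples, an $\eta'$ fraction of them corrupted, from an affine image of an isotropic vector with Poincaré constant $\psi$. If $\psi\sqrt{\eta'}$ is sufficiently small, it estimates the covariance within a factor $1\pm O(\psi\sqrt{\eta'})$ and the mean within Mahalanobis distance $O(\psi\sqrt{\eta'})$. With $\eta'=\Lambda^{-O(1)}$, this supplies the whitening step.

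The second is from [DKK+17]. It takes $O(M\log(2M)/\eta')$ samples, an $\eta'$ fraction of them corrupted, from a distribution on $\mathbb R^M$ with covariance at most $\sigma^2I$. With probability $9/10$ it estimates the mean within $O(\sigma\sqrt{\eta'})$. Take $\eta'$ to be a small constant times $\kappa^2$, so that $\eta\le\eta'/100$. Repeat $O(\log\Lambda)$ times and return an estimate close to a majority of the others. This implements the mean oracle.

For part 2, take $2N_0$ draws. For each subset of them with nonsingular empirical covariance, pull back $\mathcal H_{r-1}$ through the corresponding whitening map. With high probability, the subset of uncorrupted draws yields a candidate within $O(\epsilon)$ of $f$. Minimum-distance selection [DL01] finds a candidate with error $O(\epsilon)$ from $O((N_0+\log|\mathcal H_{r-1}|)/\epsilon^2)$ more draws. ∎

## 7 Efficiently learning sums of log-concave vectors

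The shift-invariance constant for log-concave densities is $O_d(1)$ in [DLS18a]. We need it to be polynomial in $d$. This is known [EK08], and we include the short argument.

**Lemma 16.** *A log-concave vector with covariance between $I/2$ and $2I$ is $O(\log(2d))$-regular.*

*Proof.* We may assume that the vector is isotropic. Klartag [Kla23] proved that $C_P=O(\log(2d))$. The recent dimension-free bound (see [BKL26]) is not needed.

By Gaussian smoothing and convergence in $L^1$, it suffices to prove shift-invariance for a smooth positive density $f=e^{-u}$. By [LV07, Theorem 5.14], $f(y)\ge e^{-Cd}\sup f$ whenever $\|y\|\le1/9$. For such $y$ and all $x$, convexity gives
$$\langle\nabla u(x),y-x\rangle\le u(y)-u(x)\le Cd .$$
Hence $\|\nabla u(x)\|/9\le\langle\nabla u(x),x\rangle+Cd$. Integrating against $f$ gives $\int\|\nabla f\|=O(d)$. Thus $f\in\mathcal C_{\rm SI}(O(d),d)$. ∎

*Proof of Theorem 2.* Work in coordinates where $\mathrm{Cov}(S)=I$. Assign each summand independently to one of $k'=\lfloor k/(C\log(2dk))\rfloor$ groups, uniformly at random.

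By the matrix Chernoff bound [Tro12], the covariance of a given group sum lies between $I/(2k')$ and $2I/k'$ except with probability $2d\,e^{-\Omega(k/k')}$. So some assignment works for all groups at once.

Each group sum is log-concave. By Lemma 16, the target lies in $\mathcal C_{\rm sum}(k',O(\ell),d)$, and Theorem 1 applies. The grouping is used only in the analysis. ∎

The same inclusion extends Theorem 15 to $\mathcal C_{\rm LC}(k,d)$.

## 8 Learning sums of log-concave vectors requires $\tilde\Omega(d^r/\epsilon^2)$ samples

We prove Theorem 3. Let $\Lambda$ be a large constant times $\ell$. Every class $\mathcal C_{\rm LC}(k,d)$ contains all nondegenerate Gaussians, and learning these takes $\tilde\Omega(d^2/\epsilon^2)$ samples [ABH+20]. This proves the theorem if $r=2$ or $d\le\Lambda^5$. Assume from now on that $r\ge3$ and $d>\Lambda^5$.

### 8.1 The family of densities

Put $n'=\lceil d/r\rceil$, $n=d-n'$ and $D=\binom n{r-1}$. Since $d\ge r^2$,
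$$D\ge\frac{(1-2/r)^{r-1}d^{r-1}}{(r-1)!}\ge\frac{d^{r-1}}{9(r-1)!}. \tag{9}$$

Let $\chi:\mathbb R^n\to[0,1]$ be a smooth radial cutoff, equal to $1$ for $\|z\|\le2\sqrt d$ and to $0$ for $\|z\|\ge3\sqrt d$. Choose it so that its derivative of order $l\le2$ has operator norm $O(d^{-l/2})$.

Let $s=(s_{aI})$ be an array of signs, indexed by $a\in[n']$ and by sets $I\subseteq[n]$ of size $r-1$. Write $z^I=\prod_{i\in I}z_i$, and define $p^s:\mathbb R^n\to\mathbb R^{n'}$ by
$$p^s_a(z)=\frac{\chi(z)}{\sqrt D}\sum_Is_{aI}z^I .$$

Listing each $I$ in increasing order makes $s$ an $r$-linear form. Call $s$ *good* if this form is at most $Cr\sqrt d$ in absolute value on unit vectors. At least half of all arrays are good. This follows from Hoeffding's inequality and a union bound over $r$ nets of mesh $1/(2r)$, each of size at most $(5r)^d$.

Choose good arrays greedily so that any two differ in at least $n'D/4$ places. This gives a set $\mathcal S$ with
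$$|\mathcal S|\ge e^{n'D/8}/2 .$$

For good $s$ and a unit vector $c$, the product rule and (9) give
$$\|\nabla\langle c,p^s\rangle\|\le\Lambda^{O(r)},\qquad\|\nabla^2\langle c,p^s\rangle\|_{\rm op}\le\Lambda^{O(r)}/\sqrt d$$
everywhere. Choose $\delta=\Lambda^{-C_1r}$ so that $\delta p^s$ is $\Lambda^{-2}$-Lipschitz and $\|\nabla^2\langle c,\delta p^s\rangle\|_{\rm op}\le1/2$ for every $c\in\{\pm1\}^{n'}$.

Let $Z$ be a standard Gaussian in $\mathbb R^n$. Independently, let $G\in\mathbb R^{n'}$ have independent Laplace coordinates of variance one. Put
$$Y^s=(Z,\;G+\delta p^s(Z)),\qquad k_*=\big\lfloor\Lambda^{-C_2}(d/\epsilon^2)^{1/(r-2)}\big\rfloor,$$
where $C_2$ is fixed in Lemma 18. Let $f_s$ be the density of $k_*^{-1/2}$ times a sum of $k_*$ independent copies of $Y^s$.

Taking the constant in Theorem 3 large relative to $C_2$ ensures that $k_*\ge\max(k,\Lambda^{40})$.

### 8.2 Membership in $\mathcal C_{\rm LC}(k,d)$

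**Lemma 17.** *Each $f_s$ lies in $\mathcal C_{\rm LC}(k,d)$ and is the density of a standard sum with $k_*$ summands.*

*Proof.* Up to a constant, the negative log-density of $Y^s$ at $(z,w)$ is
$$\max_{c\in\{\pm1\}^{n'}}\Big(\tfrac12\|z\|^2+\sqrt2\,\langle c,\;w-\delta p^s(z)\rangle\Big).$$
Each function in the maximum is convex by the choice of $\delta$. So $Y^s$ is log-concave, and $f_s\in\mathcal C_{\rm LC}(k_*,d)\subseteq\mathcal C_{\rm LC}(k,d)$.

By sign symmetry and $r-1\ge2$, the vector $p^s(Z)$ is centered and uncorrelated with $Z$. The Gaussian Poincaré inequality gives $\mathrm{Cov}(\delta p^s(Z))\preceq\Lambda^{-4}I$. So $Y^s$ is centered, with covariance within $\Lambda^{-4}$ of $I$. It is $\Lambda$-regular by Lemma 16. ∎

### 8.3 The lower bound on variation distance

**Lemma 18.** *If $C_2$ is large enough, then $d_{\rm TV}(f_s,f_{s'})>2\epsilon$ for distinct $s,s'\in\mathcal S$.*

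*Proof.* Let $(\bar Z,\bar W)\sim f_s$, so that $\bar Z=k_*^{-1/2}\sum_iZ_i$ is a standard Gaussian. For every $J\subseteq[n]$ we have $\mathbf E[\bar Z^J\mid Z_i]=k_*^{-|J|/2}Z_i^J$. By sign symmetry, $\mathbf E[\bar W_a\bar Z^J]=0$ when $|J|<r-1$. When $|I|=r-1$,
$$\mathbf E[\bar W_a\bar Z^I]=\frac{\delta\gamma\,s_{aI}}{k_*^{(r-2)/2}\sqrt D},\qquad\gamma=\mathbf E[\chi(Z)(Z^I)^2].$$
Under the Gaussian measure weighted by $(z^I)^2$, the mean of $\|z\|^2$ is $n+2(r-1)\le2d$. Markov's inequality therefore gives $\gamma\ge1/2$.

Consider the polynomial
$$T(z,w)=\frac1{\|s-s'\|}\sum_{a,I}(s_{aI}-s'_{aI})\,w_az^I .$$
Since $\|s-s'\|\ge\sqrt{n'D}$, its means under $f_s$ and $f_{s'}$ differ by
$$\Gamma\ge\tfrac12\,\delta\sqrt{n'}\;k_*^{-(r-2)/2}. \tag{10}$$

The derivatives of $T$ of orders $1,\dots,r-1$ are combinations of the monomials $z^J$ with $J\neq\emptyset$ and $w_az^J$ with $|J|<r-1$. They therefore have mean zero under both densities. Also $\|\nabla^rT\|=\sqrt{r!}$. Lemma 4 gives $\|T-\mathbf ET\|_q\le\Lambda^{3r}$ under both densities.

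Suppose that $d_{\rm TV}(f_s,f_{s'})\le2\epsilon$. Couple the two laws so that they agree outside an event of probability at most $2\epsilon$. Hölder's inequality on that event gives
$$\Gamma\le2\epsilon\Gamma+2\Lambda^{3r}(2\epsilon)^{1-1/q}.$$
Since $q\ge4\log(1/\epsilon)$, this implies $\Gamma\le C\epsilon\Lambda^{3r}$. On the other hand, (10) gives
$$\Gamma\ge\frac{\epsilon}{2\sqrt r}\,\Lambda^{C_2(r-2)/2-C_1r}.$$
As $r-2\ge r/3$, these bounds are contradictory for large $C_2$. ∎

### 8.4 Putting it together

Apply Corollary 13 with $m=r-2$ and $k_*$ summands. For each $s\in\mathcal S$, some $h\in\mathcal H_{r-2}$ satisfies
$$D_{KL}(f_s\,\|\,h)\le Cd(\Lambda^{20}/k_*)^{r-2}+2\epsilon^2\le\epsilon^2\Lambda^{O(r)} .$$
By (9) and $d>\Lambda^5$,
$$\log|\mathcal H_{r-2}|\le\frac{C\Lambda^2d^{r-1}}{(r-2)!}\le\frac{n'D}{100}.$$
So a single $h$ serves for a subfamily $\mathcal S'\subseteq\mathcal S$ with $\log|\mathcal S'|\ge n'D/10$.

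Choose $s$ uniformly from $\mathcal S'$ and draw $N$ samples from $f_s$. The mutual information between $s$ and the samples is at most
$$N\max_{s\in\mathcal S'}D_{KL}(f_s\,\|\,h)\le N\epsilon^2\Lambda^{O(r)} .$$
By Lemmas 17 and 18, a learner for $\mathcal C_{\rm LC}(k,d)$ identifies $s$ with probability at least $9/10$. Fano's inequality then gives
$$N\epsilon^2\Lambda^{O(r)}\ge\tfrac9{10}\log|\mathcal S'|-\log2\ge d^r/\Lambda^{O(r)} .$$
This proves Theorem 3. ∎

## References

[ABBN04] S. Artstein, K. Ball, F. Barthe, A. Naor. On the rate of convergence in the entropic central limit theorem. *Probab. Theory Related Fields*, 2004.

[ABH+20] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.

[Bal26] K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

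[BCG14] S. Bobkov, G. Chistyakov, F. Götze. Fisher information and the central limit theorem. *Probab. Theory Related Fields*, 2014.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BKL26] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[BR76] R. Bhattacharya, R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[CFP19] T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[CKS25] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. COLT 2025.

[DDO+13] C. Daskalakis, I. Diakonikolas, R. O'Donnell, R. Servedio, L.-Y. Tan. Learning sums of independent integer random variables. FOCS 2013.

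[DKK+17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML 2017.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Learning multivariate log-concave distributions. COLT 2017.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DLS18a] A. De, P. Long, R. Servedio. Density estimation for shift-invariant multidimensional distributions. arXiv:1811.03744.

[DLS18b] A. De, P. Long, R. Servedio. Learning sums of independent random variables with sparse collective support. FOCS 2018.

[DWX26] C.-S. Deng, L. Wang, L. Xu. Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861.

[EK08] R. Eldan, B. Klartag. Pointwise estimates for marginals of convex bodies. *J. Funct. Anal.*, 2008.

[GKL25] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. COLT 2025.

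[GS18] F. Götze, H. Sambale. Higher order concentration in presence of Poincaré-type inequalities. arXiv:1803.05190.

[Hyv05] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, 2005.

[JB04] O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 2004.

[KDR19] G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

[KHR23] F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. ICLR 2023.

[Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.

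[LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.

[LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[Mai26] T. Maitre. Improved bounds for the entropic central limit theorem in the log-concave case. arXiv:2610.31493.

[MYS+20] C. Meng, L. Yu, Y. Song, J. Song, S. Ermon. Autoregressive score matching. NeurIPS 2020.

[PSBR20] A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. *J. Roy. Statist. Soc. B*, 2020.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
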